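# The smoothed complexity of DBA is superpolynomial from fixed and medoid initializations

Claude

*Autonomous unpublished manuscript*

**Abstract.** DTW Barycenter Averaging (DBA) is the standard heuristic for averaging time series under dynamic time warping. It closely resembles the $k$-means method, whose smoothed complexity is polynomial. We show that DBA has no such bound, even if its initialization is fixed before the perturbation is drawn. For every large $b$ we construct $\mathrm{poly}(b)$ univariate time series of length $\mathrm{poly}(b)$ with values in $[0,1]$ on which, after Gaussian perturbation with standard deviation $1/\mathrm{poly}(b)$, DBA performs at least $2^b$ iterations with high probability. The same holds when DBA starts from the medoid or from a random input sequence. At a suitable inverse-polynomial noise level, predicting the output of DBA from the medoid is PSPACE-hard under randomized reductions. Both results concern DBA in exact arithmetic, run until convergence. In our instances, the run of DBA itself measures the noise to exponential precision and then cancels it.

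## 1 Introduction

The DBA algorithm of Petitjean, Ketterlin and Gançarski [8] summarizes $n$ sequences of length $m$ by one sequence of length $k$. It alternates between aligning the inputs to the current average under dynamic time warping (DTW) and moving each point of the average to the mean of the points aligned with it.

Brüning, Driemel, Ergür and Röglin [2] began the study of its number of iterations. Adapting Vattani's construction for $k$-means [11], they proved a worst-case lower bound of $2^{\Omega(k)}$. Their experiments show far smaller numbers, which led them to smoothed analysis [10]. For Gaussian noise of standard deviation $\sigma$ in dimension $d\ge2$, they bounded the expected number of iterations by $\widetilde O(n^2m^{8n/d+6}d^4k^6\sigma^{-2})$. This is exponential in $n$, whereas the bound for $k$-means is polynomial in all parameters [1]. They left the true dependence on $n$ open.

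**Objective.** These upper bounds hold for every initialization, including one computed from the perturbed data with unlimited effort. A lower bound that needs such an initialization would leave the practical question open, because DBA is commonly started from an input sequence, such as the medoid. We therefore ask whether noise makes DBA fast when the adversary has no influence after the noise is drawn.

The closest result we know is the superpolynomial smoothed lower bound of Michel and Scott [6] for the 3-FLIP algorithm for Max-Cut. They use Lueker's theorem on random subset sums [5] to give moves exponentially small prescribed gains, and we borrow this idea. Their initial cut is random, but their moves are selected with knowledge of the perturbed weights. DBA has no such choices, so the subset sums have to be found by DBA itself.

**Overview.** Section 2 states our results. For univariate series and a small inverse-polynomial $\sigma$, the smoothed number of iterations is at least $2^{(nm/\sigma)^{\Omega(1)}}$ from a fixed initialization, from the medoid, and from almost every input sequence. The output is also PSPACE-hard to predict. Roughgarden and Wang [9] proved such hardness for $k$-means on worst-case inputs, but there it disappears under perturbation by [1].

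Sections 3 and 4 develop tools on random subset sums and threshold networks. Section 5 contains the construction and its analysis.

### 1.1 Preliminaries

All sequences are real-valued. A *warping path* between $(p_1,\dots,p_m)$ and $C=(c_1,\dots,c_k)$ is a sequence of index pairs from $(1,1)$ to $(m,k)$ with steps $(1,0)$, $(0,1)$ or $(1,1)$. Its cost is the sum of $(p_i-c_j)^2$ over its pairs. The DTW distance is the least cost of a warping path. A *medoid* is an input sequence that minimizes the sum of DTW distances to all inputs.

We call the $c_j$ *centers*. An *assignment map* consists of one warping path per input sequence. It assigns a multiset $S_j$ of $n_j$ points to center $j$.

### 1.2 The DBA Algorithm

Starting from an initial sequence $C$, DBA repeats two steps until the total cost stops decreasing.

1. Compute an optimal warping path between each input sequence and $C$, breaking ties arbitrarily.
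2. Replace every $c_j$ by the mean of $S_j$.

## 2 Smoothed Analysis

We use the model of [2] with $d=1$. An adversary specifies sequences with values in $[0,1]$, and every value receives independent Gaussian noise with mean $0$ and standard deviation $\sigma$.

**Theorem 1.** *There is a constant $c$ such that for every sufficiently large integer $b$ and every $0<\sigma\le b^{-c}$ there are $n\le b^c$ sequences of length $m\le b^c$ in $[0,1]$, and a sequence $C_0\in[0,1]^m$, with the following property. With probability at least $1-1/b$ over the perturbation, DBA with $k=m$ performs at least $2^b$ iterations from each of these initializations:*

1. *the fixed sequence $C_0$;*
2. *the medoid of the perturbed input;*
3. *any perturbed input sequence outside a fixed set of at most $n/b$ sequences.*

**Theorem 2.** *For every language in PSPACE there is a randomized polynomial-time algorithm that maps a word to a univariate instance in $[0,1]$, an inverse-polynomial $\sigma$, an index $j$ and a threshold, with the following property. With probability at least $2/3$ over its coins and the perturbation, DBA started from the medoid returns a sequence whose $j$-th point exceeds the threshold if and only if the word is in the language.*

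The cost is polynomially bounded, so almost all iterations of a long run must make tiny progress. This requires cancellations far below the noise level. We obtain them with two kinds of components.

- A *controller* works in spite of the noise, but can perform only polynomially many operations.
- Several *machines* can run much longer, but work only after they have been tuned to the actual noise.

The controller measures the noise and tunes the first machine by solving small subset-sum problems. That machine solves subset-sum problems of twice the size, which allows the controller to measure more precisely and to tune the second machine. After $O(\log b)$ stages the precision is exponential in $b$.

## 3 Random subset sums

Lueker [5] proved the following for $s$ independent uniform numbers in $[-1,1]$: the largest distance from a point of $[-\frac12,\frac12]$ to the set of subset sums has expectation $2^{-\Omega(s)}$. Markov's inequality, applied to 16 disjoint groups, gives the form we need.

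**Lemma 3.** *There is an integer constant $\lambda$ such that for every integer $\gamma\ge1$, with probability at least $1-2^{-\gamma}$, every $\tau\in[-8,8]$ is within $2^{-6\gamma}$ of a subset sum of $\lambda\gamma$ independent uniform numbers in $[-1,1]$.*

A *$\gamma$-oracle* receives at most $\lambda\gamma$ numbers and a target, each with at most $b^2$ bits. It returns the lexicographically first subset whose sum is closest to the target.

Let $D$ be a large constant, to be fixed at the end, and put $M=2(D+1)(2\lambda b+1)^{D+1}$. A *bank* is a list of $M$ independent uniform numbers in $[-1,1]$. Let $N=2^{\gamma_0}$ be a sufficiently large constant power of $M$, rounded up to a power of two. Throughout, $\gamma_0\le\gamma\le2b$, and exponents written $O(1)$ do not depend on $D$.

The first lemma amplifies the precision of an oracle by repeated cancellation, in the spirit of the differencing method [4].

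**Lemma 4.** *There is a deterministic algorithm with a $\gamma$-oracle and running time $M^{O(1)}$ such that a bank has the following property with probability $1-O(M^2/N)$. For every $\varepsilon\in[2^{-D\gamma},1]$, all estimates of its numbers with error at most $\varepsilon$, and every $\tau\in[-8,8]$, the algorithm returns a subset whose true sum is within $3M\varepsilon$ of $\tau$.*

*Proof.* Put $r_i=2^{-i\gamma}$. We define subsets called *packets*, whose values are their sums. A packet of level $0$ is a single number.

Suppose we have $\lambda\gamma+1$ disjoint packets of level $i$ whose values are independent and uniform in $[-r_i,r_i]$. Divide this interval into pieces of length $2r_{i+1}$, and let $y$ be the midpoint of the piece that contains the first value. Round the other values to multiples of $2^{-3\gamma}r_i$ and call the oracle with target $-y$. The first packet together with the selected ones forms a packet of level $i+1$.

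In the event of Lemma 3, the true sum of the selected packets is within $(1+\lambda\gamma)2^{-3\gamma}r_i\le2^{-\gamma}r_{i+1}$ of $-y$. Conditioned on $y$ and the other values, the first value is uniform in its piece. The new value can therefore be coupled with a uniform number in $[-r_{i+1},r_{i+1}]$, with failure probability $O(2^{-\gamma})$.

Except with probability $O(\gamma2^{-\gamma})$, none of the values used is within $2^{-4\gamma}r_i$ of a rounding boundary. Since $M\le2^\gamma$, the same packets of level $i+1$ are then obtained from any estimates with $\varepsilon\le2^{-5\gamma}r_i$.

The bank is large enough to provide $\lambda\gamma$ packets of each level $0,\dots,D$, all disjoint. Assume that all the events above hold and that the packets of each level satisfy Lemma 3, scaled by $r_i$.

For $i=0,1,\dots$, approximate the remaining target by the estimated values of the packets of level $i$. The estimated remainder is then at most $2^{-6\gamma}r_i+M\varepsilon$. If $\varepsilon\ge2^{-6\gamma}r_i$ we stop, and the true error is at most $3M\varepsilon$. Otherwise the remainder is below $r_{i+1}$ and the next level can be computed. ∎

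The estimates can be learned from threshold queries. We use dithering, that is, averaging a comparison over random offsets.

**Lemma 5.** *Consider three banks, $M^4$ further independent uniform numbers in $[-1,1]$ called probes, and the number $1$. Let $Q\in[-1,1]$ be fixed and unknown. A query names a subset of these numbers and returns whether $Q$ plus its sum is positive. Suppose we are given estimates of the banks that have error at most $1/N$ and do not depend on the probes.*

*Then a deterministic algorithm with a $\gamma$-oracle computes estimates of the banks with error $2^{-D\gamma}$, in time $M^{O(1)}$ and with probability $1-O(M^2/N)$. All queried sums lie in $[-15,15]$.*

*Proof.* We show how to halve the current error $\varepsilon$ with $M^3$ fresh probes. Let $f(\tau),f'(\tau),f''(\tau)$ be the true sums that Lemma 4 produces from the three banks, with the empty set used for $\tau=0$. For a subset of sum $X\in[-3,3]$ that avoids the third bank, bisection with $f''$ finds $T$ with $|Q+X+T|\le4M\varepsilon$. In particular, we can estimate each probe with error $8M\varepsilon$.

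*Measuring a small difference.* Let $X,X'$ be two such sums, without probes, with $|X-X'|\le10M\varepsilon$. Let $w$ be a power of two in $[1000M\varepsilon,2000M\varepsilon]$. For each probe $x$, let $y$ be the odd multiple of $w/2$ in $[-1,1]$ nearest to its estimate. Query both $X+x+f''(T-y)$ and $X'+x+f''(T-y)$.

The answers differ exactly if $x$ lies in an interval $I(y)$ of length $|X-X'|$, all of whose points are within $17M\varepsilon$ of $y$. These intervals do not depend on the fresh probes, and a probe in $I(y)$ is always rounded to $y$. Hence the answers differ with probability $|X-X'|/w$, independently for each probe, and their order shows the sign of $X-X'$. By Hoeffding's inequality we obtain $X-X'$ with error $\varepsilon/10$, except with probability $e^{-\Omega(M)}$.

*Measuring a number.* For dyadic $\tau\in[0,1)$, compare $f(\tau)$ with $f'(\tau)$, and compare $f(\tau)+f'(\tau)$ with $\lfloor2\tau\rfloor+f(2\tau\bmod1)$. This gives $2f(\tau)-f(2\tau\bmod1)$ with error $\varepsilon/5$. Repeated doubling ends at $0$, and substituting backwards gives $f(\tau)$ with error $\varepsilon/5$.

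Let $q$ be a number of the first bank, with dyadic estimate $\hat q\in[-1,1)$. Comparing $q-\lfloor\hat q\rfloor$ with $f(\hat q\bmod1)$ gives $q$ with error below $\varepsilon/2$. The other banks are treated symmetrically. ∎

## 4 Threshold networks

A *network* is a graph in which each node $v$ has a threshold $T_v$, and each edge $e$ has a weight $w_e\ne0$ and a positive integer *ratio* $R_e$. One endpoint of $e$, its *upper* end, has self-weight $h_{e,v}=R_e|w_e|$. The other has self-weight $|w_e|/R_e$. In a state $x\in\{0,1\}^V$, the *field* of $v$ is
$$F_v(x)=-T_v+\sum_{e=\{v,v'\}}F_{v,e}(x),\qquad F_{v,e}(x)=h_{e,v}x_v+w_ex_{v'}.$$
In one step, all nodes with positive field are switched on and all others off. The *margin* of $v$ is the least value of $|F_v|$ during a run.

Symmetric threshold networks are known to count [3] and to simulate space-bounded computation [7]. We need versions with these particular self-weights and with control over all magnitudes.

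A *program* is a list of *slots* and communicates with nodes called *ports*. Each slot contains Boolean variables, which are $0$ until the slot is executed. A variable is a constant, the NAND of two variables of earlier slots, or a *reading* of the state of a port. A variable that is not a reading may be attached to ports with sign $\pm1$. The *drive* of a port is the signed sum of the variables attached to it.

An ordinary slot takes one step. A *waiting* slot lasts until a specified port is on. It may contain only readings of ports that, during this slot, are not on earlier than the awaited port.

**Lemma 6.** *Let a program have size $P$, let $R=1000P^2$, and let $0<w_r\le w_d/R^2$. There is a network of size $O(P)$, called a sequencer, that is attached to the ports and to a power node and has the following properties.*

1. *While the power is on, it executes the program, starting from its all-off state. One step without power returns it to that state.*
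2. *Its margins are at least $w_r/2$, its ratios are at most $R$, and its weights and thresholds are $O(R^8w_d)$.*
3. *Its contribution to the field of a port $p$ is $w_d\cdot\mathrm{drive}+hx_p$, up to an error of $2Pw_r$. The constant $h$ lies in $[w_d/R,w_d/1000]$, or is $0$ if nothing is attached to $p$.*

*Proof.* Put $w_i=R^{2i}w_d$. Take clock nodes $z_0,z_1,\dots$ joined in a path by edges of weight $w_3$. Node $z_0$ has threshold $-w_3/2$ and the others have threshold $w_3/2$. Slot $t$ is the period in which $z_t$ is on and $z_{t+1}$ is off. If slot $t$ waits, join $z_{t+1}$ to the awaited port with weight $w_r$ and give it threshold $w_3+w_r/2$.

A variable of slot $t$ is a node joined to $z_t$ with weight $w_2$ and to $z_{t+1}$ with weight $-w_2$.

- A constant has threshold $w_2\pm w_1$.
- A NAND has edges of weight $-w_1$ to its inputs and threshold $w_2-\frac32w_1$.
- A reading has an edge of weight $w_r$ to its port and threshold $w_2+w_r/2$.

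All these edges have ratio $1$. An attachment is an edge of weight $\pm w_d$ and ratio $R$ whose upper end is the variable. Finally, join every clock and variable node to the power node by an edge of weight $w_4$ and ratio $4$, with the power node as upper end, and raise its threshold by $w_4$.

Without power all these nodes have negative field. With power, a node that is on stays on, because of its self-weight $w_4/4$. A variable that is off has negative field outside its slot. During its slot its inputs are final and all later variables are off, so it takes the correct value.

Only readings and waiting clock nodes make decisions at scale $w_r$. When they do, their only neighbors that can be on are $z_t$, the power node and the port. The bounds follow from the listed weights. ∎

**Lemma 7.** *Consider a circuit of size $s$ that updates a bit string. Suppose that its iteration sets a bit "done" for the first time within $2^q$ updates, and that it does not set a bit "yes" earlier. There is a network of size $\mathrm{poly}(s,q)$, called a machine, that simulates the iteration from a state encoding the initial string, using at least one step per update. Its two output nodes stay off until, in one step, they take the final values of the two bits.*

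*The nodes have levels $0,\dots,q$, and the levels of adjacent nodes differ by at most one. There are a constant $K$ and a number $\Gamma=\mathrm{poly}(s)$ such that all ratios are at most $\Gamma$. A node of level $i$ has margin at least $K^i$, and its weights, self-weights and threshold are at most $\Gamma K^i$ in absolute value.*

*Proof.* Each level has a sequencer, its power node, and a port called its flag. Flags, outputs and power nodes have threshold $w_d/2$, for the $w_d$ of the sequencer that drives them, so they copy their drive. The exception is the power node of level $q$, which a negative threshold keeps on.

Level $0$ stores the string in ports of threshold $h/2$. By Lemma 6, such a port keeps its state at drive $0$ and is overwritten at drive $\pm1$. The program of level $0$ reads the string, evaluates the circuit, writes the result and the two outputs, and raises its flag.

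The program of level $i\ge1$ does the following twice: power level $i-1$, wait for its flag, remove the power, and idle for four slots. It then raises its own flag. So level $i$ causes $2^i$ updates.

Take $w_r=2K^i$ at level $i$. At level $0$, let $w_d$ be a large polynomial in $s$. At level $i\ge1$, let $w_d=K^iw$ for a still larger polynomial $w$. The programs of positive levels have constant size. So for a large constant $K$, the drive of each power node dominates the contribution of the sequencer it powers. The drive of each flag likewise dominates the edges that read it. ∎

## 5 Lower bound

Until the final proof, we allow sequences of different lengths and do not normalize their values. The number $k$ of centers, the numbers $\Gamma$, and the number of sequences other than the plain copies defined below will all be $N^{O(1)}$. We use parameters
$$N\ll\Lambda\ll1/\rho_1\ll1/\omega\ll1/\rho_2\ll1/\rho_3\ll W\ll W'\ll B\ll1/\sigma_0,$$
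each of which is a sufficiently large constant power of its predecessor. These exponents do not depend on $D$. Let $\Lambda$ be a square, and put $\nu=\Lambda^{3/2}$ and $\kappa=\Lambda/\nu$.

We fix an arbitrary noise vector with entries of absolute value at most $\sigma_0$. The construction is randomized: each occurrence of $\xi$ below denotes a fresh uniform number in $[-1,1]$, independent of the noise. The *blueprint* is the instance with all $\xi=0$ and no noise.

### 5.1 Gadgets

The centers are grouped into quadruples $(4i+1,\dots,4i+4)$. They form a *work zone* followed by a *control zone*. The very first and last quadruples are not used by any gadget. Some quadruples of the work zone are *marked*, and the second center of such a quadruple is a *mark*.

We define a reference sequence $\bar C$. In the work zone, $\bar c_j=(-1)^j\Lambda$, except that $\bar c_s=\bar c_{s+2}=\Lambda+100s^2$ for each mark $s$. In the control zone, $\bar c_j=(-1)^j(\Lambda-100j)$. A sequence $C$ is *regular* if $|c_j-\bar c_j|\le20$ for all $j$.

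Each gadget is one input sequence $e$ with two relevant warping paths, its *states* $0$ and $1$. Its *gain* $g_e(C)$ is the cost of state $0$ minus the cost of state $1$. If the two states assign $S_j^0$ and $S_j^1$ to center $j$, put
$$\delta_{e,j}(c)=\sum_{p\in S^1_j}(p-c)-\sum_{p\in S^0_j}(p-c),\qquad \nu_{e,j}=|S_j^1|-|S_j^0|.$$
Then
$$g_e(C+u)=g_e(C)+\sum_j\big(2\delta_{e,j}(c_j)u_j-\nu_{e,j}u_j^2\big).\tag{1}$$
The first three gadgets have $\nu_{e,j}=0$, so their $\delta_{e,j}$ are constants.

**Sliders.** Let $(\delta_s,\dots,\delta_t)$ have sum zero, proper prefix sums at least $1$, and entries of size $\mathrm{poly}(W')$. The slider consists of the points $p_i=B+a_i$ for $1\le i\le k-1$. Here $a_{s-1}=a_t=0$, and $a_i=\delta_s+\dots+\delta_i$ for $s\le i<t$, and all other $a_i$ equal $1$.

State $0$ uses $p_{s-1}$ twice and state $1$ uses $p_t$ twice. Every other point is used once. Thus $\delta_{e,j}=\delta_j$. By changing $a_t$ by $\mathrm{poly}(W')/B$, we can give $g_e(\bar C)$ any value of size $\mathrm{poly}(W')$.

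**Comparators.** The comparator of center $j$ has $k-1$ points. All equal $3\sqrt W$, except that $p_{j-1}=\bar c_j+\frac12+\sqrt W$ and $p_j=\bar c_j+\frac12-\sqrt W$. Its states use one of these two points twice, and they differ only at center $j$. Let $\theta_j$ be the midpoint of the two points after perturbation. The comparator takes state $1$ when $c_j>\theta_j$, and $\delta_{e,j}=2\sqrt W$ up to noise.

**Hoppers.** A hopper between marks $s<t$, with a parameter $B_e\in[1/\omega,300k/\omega]$, is the sequence
$$\underbrace{B_e+1,\dots,B_e+1}_{s-2},\quad B_e+\omega,\quad B_e+1,\quad B_e,\quad\underbrace{B_e+1,\dots,B_e+1}_{k-t-1}.$$
The three middle points are the left *wall*, the *bead* and the right wall. In its two states the bead is assigned to $s$ or to $t$, and the walls cover the rest of $[s-1,t+1]$.

Moving the bead from $s$ to $t$ gives $\delta_s=\omega-1$, $\delta_t=1$, and $\delta_j=\omega$ for $s<j<t$. This *inner value* is the difference of the walls. It is therefore exactly the same at all inner centers, even after perturbation. Either position of the bead may be declared state $1$.

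**Folders.** A folder belongs to a *block* $[l,r]$ of consecutive quadruples. It consists of $k+2$ runs. Run $i$ has two points of value $(-1)^i\Lambda$, except that runs $l+1$ and $r+1$ have only one.

Each quadruple $(j,\dots,j+3)$ of the block has a *weight* between $\nu$ and $\Gamma\nu$, which is $\nu$ unless stated otherwise. We add that many copies of $\bar c_j$ to run $j+2$, and that many copies of $\bar c_{j+1}$ to run $j+3$. In some unmarked inner quadruples we also insert an *option point* of value $0$ between these two runs.

In the *left-folded* state, center $l$ receives runs $l,l+1,l+2$. In the *right-folded* state, center $r$ receives runs $r,r+1,r+2$. Every other center receives one run. Either state may be declared state $1$. At each center of the block, $|\nu_{e,j}|$ equals the weight up to $O(1)$.

An option point goes to the nearer of the centers $j,j+1$ in the left-folded state, and to the nearer of $j+2,j+3$ in the right-folded state. We call these two choices its *sides*. The gain and the $\delta_{e,j}$ of a folder refer to given sides.

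**Lemma 8.** *If $C$ is regular, every optimal warping path of a gadget is one of those described.*

*Proof.* A warping path has at least $k$ pairs. For a slider, each pair costs $B^2(1+o(1/k))$, so an optimal path has exactly $k$ pairs and uses one point twice. Using $p_i$ twice costs $2Ba_i\pm\mathrm{poly}(W')$ above a common amount. Hence $i\in\{s-1,t\}$.

For a comparator, some point is used at least twice. Each additional use costs $(1+o(1/k))W$ for the two special points and $(9+o(1/k))W$ for the others.

For a hopper, an optimal path again has exactly $k$ pairs. Using a point $B_e+1$ in place of a wall costs about $2B_e$, while all other differences are $O(k\Lambda)$. So only the walls are repeated. With the bead at $x\in[s,t]$, the cost is
$$\text{const}+x(2B_e\omega+\omega^2)-2\omega\sum_{j<x}c_j-2c_x.\tag{2}$$
The term with the sum is $o(1)$. For $s<x<t$ we have $\bar c_x\le\Lambda+100x^2$, so $c_x$ lies at least $60$ below the chord from $(s,c_s)$ to $(t,c_t)$. The minimum is therefore attained only at $s$ or $t$.

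For a folder with $z$ option points, the described paths cost $(z+4+o(1))\Lambda^2$. Each use of an option point costs about $\Lambda^2$, and each pair of opposite signs costs about $4\Lambda^2$. If each of the $k+2$ runs had a pair with a center of its own sign, there would be $k+2$ distinct centers. So some run has only pairs of opposite signs.

An optimal path thus has exactly one such pair, formed by a run of length one, and it uses each option point once. Deleting that run leaves $k$ alternating runs whose pairs all have equal signs. The $i$-th of them must be assigned entirely to center $i$, which gives the described paths. ∎

These estimates have enough slack to survive the noise and the random displacements below. By (2), the choice of $B_e$ can give a hopper any gain in $[-1,1]$ at a given regular sequence.

We record the effect of an option point $p$. Suppose that the four centers of its quadruple are defined by equations $\delta_{e,i}(c_i)=y$ with a common right-hand side. Let $c_i^\circ$ be the solutions with $p$ deleted. A center that receives $p$ is at $(\nu c_i^\circ+p)/(\nu+1)$. So changing the left-folded side from $j$ to $j+1$ changes the sum of the four centers by
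$$\frac{c_j^\circ-c_{j+1}^\circ}{\nu+1},\tag{3}$$
which does not depend on $y$.

If $y=0$, receiving $p$ adds $\frac{\nu}{\nu+1}(p-c_i^\circ)^2$ to the cost difference of the two states at center $i$. The same change of side then changes the gain by
$$\pm\frac{\nu}{\nu+1}(c^\circ_{j+1}-c_j^\circ)(2p-c_j^\circ-c_{j+1}^\circ).\tag{4}$$

### 5.2 Construction

Put $\gamma_i=2^i\gamma_0$, and let $I$ be the first index with $\gamma_I\ge b$. For each $1\le i\le I$ we take a machine that computes a requested bit of the answer of the $\gamma_i$-oracle by exhaustive search. It has $q=O(\gamma_i)$. A *final machine*, with $q=O(b)$, counts to $2^b$.

All machines have size $b^{O(1)}$, and they occupy disjoint intervals of the work zone. A node will be represented by a group of hoppers and folders that change state simultaneously.

**Layout.** Each edge $e=\{v,v'\}$ of a machine has a *segment*. The segments are ordered by the smaller level of their endpoints. From left to right, a segment consists of a marked quadruple, a quadruple of *free* centers, a block of $v$, a block of $v'$, another free quadruple, and a marked quadruple. Each block carries one folder.

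The two quadruples at which the blocks meet are marked. The one belonging to the upper end of $e$ has weight $R_e\nu$. The three centers between their marks form the *site*: two centers $a,a'$ of the left block and one center $a''$ of the right block. We orient the two folders so that the product of their count changes at $a$ and $a''$ has the sign of $w_e$.

The four marks mentioned so far, and some further marks in the blocks, are *terminals*. The centers strictly between two consecutive terminals form a *cell*. Going outwards from the site, each block contains one or more contacts. A *contact* consists of a *positive* cell, a terminal, and a *negative* cell. After the contacts comes the *tail* cell, which contains the rest of the block and the free quadruple. A segment thus has the form
$$|\ \text{tail}\ |\ \text{contacts}\ |\ \text{site}\ |\ \text{contacts}\ |\ \text{tail}\ |.$$

One block of each node $v$ is its *home*. It has a *main* contact and one further contact for each other block of $v$. The other blocks have one contact each.

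The *window* of $v$ is the smallest interval that contains the segments of all edges at $v$ and at its neighbors. All nodes with a block in the window have a level within $2$ of the level of $v$.

**The hoppers of a node $v$.** Every non-home block is joined to its contact in the home block by two hoppers, called *links*. Each link runs from the positive cell of one of the two contacts to the negative cell of the other, and the two links use different cells.

Every terminal $t$ of the window, except the one inside the main contact, has a *bundle* of $M^2+2M$ pairs of hoppers. A pair consists of a *default* and a *spare* hopper with the same two ends: $t$ and a *foot* in the main contact. Half of the feet of a bundle lie in each cell of that contact.

Every foot and every end of a link is a new mark. The hoppers are oriented so that $\delta$ is about $+1$ at an end in a positive cell and about $-1$ at an end in a negative cell. Let $H^0_{v,j}$ be the sum of $\delta_{e,j}$ over the links and default hoppers of $v$ in the blueprint. Opposite orientations cancel, so $H^0_v$ vanishes outside the contacts of $v$. Also $|H^0_{v,j}|\le2$ everywhere.

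**Trimmers.** A *trimmer* is a binary choice. Its *value* is the effect of leaving the default. We use three kinds.

1. *Hopper pairs.* The choice is which hopper of the pair is *active*, meaning that it follows the state of $v$. In the spare hopper we displace the wall on the side of the foot by $\rho_3\xi$. This changes the inner value but not $\delta_t$. In $M$ *special* pairs of each bundle, we also displace the bead of the spare hopper by $\rho_3\xi$. This changes $\delta_t$ but not the inner value.

2. *Sum trimmers.* These consist of two quadruples with option points, whose default sides are (left, right) and (right, left). The choice flips the left-folded side of both points. In the first quadruple, the added copies of $\mp\Lambda$ are replaced by $\mp(\Lambda+\omega\xi)$, with one common $\xi$. The default sum of the centers does not depend on $\xi$. By (3), the choice changes it by $-2\omega\xi/(\nu+1)$, up to noise. We put $M$ sum trimmers into each of the gaps into which the marks divide a contact cell.

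3. *Gain trimmers.* These consist of one quadruple with option point $\rho_1\xi$ and default sides (left, left). The choice flips the left-folded side. When $y=0$, the two default contributions to the gain cancel. By (4), the choice changes the gain by $\pm4\Lambda\rho_1\xi\,\nu/(\nu+1)$, up to noise. The tail of each block contains $M$ gain trimmers, and also one unmarked inner quadruple without option point, called the *lever*.

**Balancing the blueprint.** We define a sequence $C^0$ using the default sides. On a block of $v$ with folder $e$, let $c^0_j$ solve $\delta_{e,j}(c^0_j)+H^0_{v,j}=0$. Elsewhere let $c_j^0=\bar c_j$. Since $\delta_{e,j}(\bar c_j)=O(\Lambda)$, we have $c^0_j=\bar c_j+O(\kappa)$.

The gain of a folder at $C^0$ is $O(\Lambda k^2)$. Displacing the single point of run $l+1$ by $\pm k^3$, and updating $C^0$, changes it by about $\pm4\Lambda k^3$. By continuity some displacement in between makes the gain zero, and we fix it. We then choose the $B_e$ so that, at $C^0$, links and default hoppers have gain $0$ and spare hoppers have gain $\rho_2$.

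**Instruments.** One further hopper, the *gauge*, has its ends on the two sides of all the machines and has gain $0$ at $C^0$. Every used center $j$ of the work zone has a comparator and the following sliders. They start at $j$, have $\delta=0$ on the rest of the work zone, and end in the control zone.

- A *sensor* with $\delta_j=1$.
- A *reference* with $\delta_j=W$.
- $3M+M^4$ pairs of *tuners*, with $\delta_j=2W$ and $\delta_j=2W+W\xi$. Exactly one slider of each pair is on, by default the first.

A pair of tuners is a fourth kind of trimmer, with value $W\xi$. A *setting* specifies the states of all references and tuners.

For fixed noise, the value of a trimmer divided by its nominal range is an affine function of its own $\xi$ that differs from $\pm\xi$ by at most $\mathrm{poly}(B)\sigma_0$. By coupling, we may treat these normalized values as independent and exactly uniform. This adds less than $1/N$ to the failure probability.

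**The controller.** We apply Lemma 6 with $w_d=W^2$ and $w_r=W^{-2}$ to a program of size $P=N^{O(1)}$, which is described in the proof of Theorem 1. The power is always on. The ports are the sensors, references and tuners. References and tuners have threshold $\pm w_d/2$, so that drive $0$ gives their default state. Sensors have threshold $w_d+1+2W^{-1/2}$. Let $x^0$ be the initial state of this network.

Every node becomes a slider, and every edge $e$ gets its own center $j$ in the control zone. At this center an endpoint $v$ has $|\delta_{v,j}|=\sqrt{n_jh_{e,v}/2}$. The signs are chosen so that their product is the sign of $w_e$ and so that ports have positive entries.

Each slider has a private last center that makes its sum zero. A slider that is not a port also has a private first center in the control zone that makes its prefix sums at least $1$. We set $g_v(\bar C)=F_v(x^0)$.

**Ballast.** We add $W$ *plain copies* of $\bar C$, and one copy in which each point of the control zone is repeated $W'$ times. For regular $C$, their optimal paths assign each point to its own center. Indeed, any other path has a pair of opposite signs, the points of the control zone are already at their nearest centers, and the remaining points cost only $O(k)$.

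Finally we add one sequence of length $k$. It is chosen, depending on the $\xi$, so that without noise the means are exactly $\bar C$ when it is assigned diagonally, the controller is in state $x^0$, and all other gadgets are in state $0$ with default sides. Its points are all very close to $-B$ times the number of sliders, so its diagonal path is always the optimal one.

In the work zone we now have $n_j=W\pm\mathrm{poly}(\Lambda)$. In the control zone, $n_j=(1+o(1))W'$ does not depend on any state.

### 5.3 Analysis

We start DBA from any sequence within $\sigma_0$ of $\bar C$ in every coordinate.

**Lemma 9.** *Suppose that, in every setting used by the program, the selected tuners and the reference of each center have total value in $[-15W,15W]$. Then all sequences computed by DBA are regular, and the sliders execute the program. The program can prescribe a new setting in every iteration. It can also test, in a prescribed iteration, whether $c_j>\theta_j+W^{-1/2}$, provided that the two sides differ by at least $1/(10W)$.*

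*Proof.* We use induction and Lemma 8. A setting moves a center of the work zone by at most $15+o(1)$. All other gadgets together move it by $O(W^{-1/2})$. In the control zone, up to negligible errors,
$$c_j-\bar c_j=\sum_v\delta_{v,j}(x_v-x^0_v)/n_j=o(1).$$
So the next sequence is regular.

By (1), the centers of the edges make the gain of $v$ equal to $F_v(x)$. The private centers add a self-weight. This is harmless for nodes other than ports, since they never have to turn off. For a port it is at most $4P^2w_d/R+o(1)<w_d/200$.

A port of center $j$ has the additional term $2\delta_j(c_j-\bar c_j)$. For references and tuners this is $O(W)$ and has no effect. A sensor is switched off at drive $0$. At drive $1$, while it is off, its gain is $2(c_j-\theta_j-W^{-1/2})+O(P/W^2)$. ∎

A *configuration* specifies the states of all hoppers and folders and all sides, with all comparators in state $0$. It is *consistent* if no pair has its default hopper in state $1$ and its spare hopper in state $0$.

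**Lemma 10.** *For every consistent configuration $\pi$ one can compute from the blueprint a sequence $C^\pi$ within $1/3$ of $\bar C$ such that DBA chooses $\pi$ at every sequence within $W^{-1/3}$ of $C^\pi$. If $\pi$ and $\pi'$ differ only in the state of one gadget, DBA chooses $\pi$ or $\pi'$ at every sequence within $W^{-1/3}$ of the line segment from $C^\pi$ to $C^{\pi'}$. Distances are maximum distances over the work zone.*

*Proof.* Start with $c_j^0$ at the marks and $\bar c_j$ elsewhere. Enforce each side by moving the first of its two centers by $\pm\kappa$.

The gain of a folder is now $O(k\Gamma\Lambda\kappa)$. By (1), moving the first or the third center of its lever by $1/4$ changes the gain by $\pm\nu/16+O(\Lambda)$. This enforces either state.

The hoppers now have gains $O(k\omega)$. We move each foot, and one end of each link and of the gauge, so that every hopper that is not a spare has a prescribed gain in $\{-2\rho_2,-\rho_2/2,\rho_2\}$. This linear system has diagonal entries close to $\pm2$ and other entries $O(\omega)$. Its solution has size $O(k\omega)$ and does not disturb the earlier choices. The gain of a spare hopper exceeds that of its partner by $(1+o(1))\rho_2$. The three values therefore give the three consistent states of a pair.

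All margins are $\Omega(\rho_2)$, which gives the first claim. For the second, the conditions for hoppers, sides and comparators are affine in $C$, and the levers of the other folders do not move. ∎

The program contains the blueprint of the work zone, and the $\xi$ of three banks of tuners per center, to accuracy $\sigma_0$. The other pairs of tuners serve as probes. The program implements the $\gamma_0$-oracle by exhaustive search in $N^{O(1)}$ steps. By Lemma 4 it can therefore compute a setting that puts the centers within $O(W^{-1/2})$ of $C^\pi$, whatever the states of the gadgets in the work zone. We say that this setting *prepares* $\pi$.

An *experiment* uses three consecutive assignment maps.

1. The first has a setting that prepares $\pi$.
2. The second consequently has configuration $\pi$, and the program gives it a test setting.
3. The third contains the response of the gadgets to the resulting means. The program gives it a further setting and reads a sensor.

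**Lemma 11.** *With a $\gamma$-oracle, and except with probability $M^{O(1)}/N$, the program can do the following in $N^{O(1)}$ steps. Positions are expressed as $c_j-\theta_j$, and all errors are at most $2^{-D\gamma}N^{O(1)}$.*

1. *For a consistent configuration, compute a setting that puts the centers of the segments at prescribed positions within distance $1$ of $\bar C$.*
2. *Compute the $\delta_{e,j}$ and the gains of all hoppers and folders of the machines, as functions of the positions and the sides.*

*Proof.* Put $Q_j=\sum_{p\in S_j}(p-\theta_j)=n_j(c_j-\theta_j)$. An experiment that keeps its test setting in the third map reveals the sign of $Q_j$. If $Q_j>0$, the comparator adds about $2\sqrt W$ to it, and otherwise it adds nothing. The responses of all other gadgets change $Q_j$ by only $\mathrm{poly}(\Lambda)$. The sensor distinguishes the two cases.

Fix a configuration and keep the tuners of all other centers at their defaults. Then $Q_j$ is an offset close to $-W/2$ plus the values of the selected tuners and of the reference of $j$. Because of the last ballast sequence, the offset does not depend on the $\xi$ of these tuners. Lemma 5 therefore learns the three banks of $j$, in units of the reference.

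After that, bisection measures $Q_j$ for any consistent configuration and any setting of the other centers. Tuners of center $j$ do not affect centers to its left, so we can position the centers one at a time from left to right.

Switching the gauge changes $Q_j$ by exactly the same amount at all centers of the segments. We may thus convert all measurements to the common unit in which this amount is $\omega$. This unit is $1+O(\sigma_0/\omega)$ and does not depend on any $\xi$. Scaling the input does not change the run of DBA, so we use this unit from now on. The counts $n_j$ are known, and the first claim follows.

Differences of $Q_j$ between configurations give every $\delta_{e,j}(\theta_j)$. They also give $p-\theta_j$ for each option point $p$ and each center that can receive it. By (1), these data determine each gain up to one additive constant.

To find this constant, take consistent $\pi,\pi'$ that differ only in the state of $e$, and locate a zero of $g_e$ between $C^\pi$ and $C^{\pi'}$ by bisection. By Lemma 10 the response in each experiment is $\pi$ or $\pi'$. At an end of the hopper, or at the lever of the folder, the two responses differ in $Q_j$ by at least $1/2$. A suitable third setting puts the two possible values of $c_j$ on opposite sides of the sensor threshold, at distance at least $1/(10W)$. ∎

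The next lemma is the main step.

**Lemma 12.** *Let $D$ be large enough, and consider one of the machines with $q=O(\gamma)$. With a $\gamma$-oracle, and except with probability $M^{O(1)}/N$, the program can compute in $N^{O(1)}$ steps a setting and a choice for every trimmer of the machine with the following property.*

*For a state $x$ of the machine, let $\pi(x)$ be the configuration in which the folders, links and active hoppers of each node $v$ have state $x_v$, with the chosen sides and with suitable fixed states of the inactive hoppers. Then $\pi(x)$ is consistent. Under the computed setting, one iteration of DBA takes $\pi(x)$ to $\pi(x')$ whenever a step of the run in Lemma 7 takes $x$ to $x'$. For each output node there is a comparator that responds with state $1$ exactly when that node is on.*

*Proof.* We hold the gauge in one state by displacing one of its ends by $1/4$. The other machines do not affect the centers of this one.

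Put $\vartheta=2^{-D\gamma/2}$. The equations below are met with error $2^{-D\gamma+O(\gamma)}$. For large $D$ this is negligible compared to $\vartheta/N^{O(1)}$, and we suppress it. Since $K^q=2^{O(\gamma)}$, a large $D$ also makes all the loads defined below smaller than $\sigma_0$.

We call the folders, links and active hoppers of $v$ its *members*, and let $z_v$ be their number. Our aim is to give each of them a gain close to $\vartheta F_v(x)/z_v$. We will construct a sequence $C^*$ such that, in configuration $\pi(x)$, the means are
$$c_j=c_j^*+u_j(x),\qquad u_j(x)=L_j(x)/n_j(x),\tag{5}$$
for the following affine functions $L_j$, which we call *loads*.

*Loads at sites.* Let the left block of the edge $e$ belong to $v$ and the right block to $v'$. Put $\alpha=1/n_a+1/n_{a'}$, which depends only on $x_v$, and $\beta=1/n_{a''}$, which depends only on $x_{v'}$. Define
$$L_a=L_{a'}=\eta\,\beta(x_{v'}),\qquad L_{a''}=-\eta\,\alpha(x_v),\qquad\eta^2=\frac{\vartheta|w_e|W^5}{12R_e\nu^2}.$$
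These loads are affine, since each depends on one bit. In all four states,
$$u_a+u_{a'}+u_{a''}=\eta\alpha\beta-\eta\alpha\beta=0.\tag{6}$$

*Loads at contacts.* Each contact has a *signal* $\varphi(x)$, linear in $x$. The load is $W\varphi$ on its positive cell and $-W\varphi$ on its negative cell. For a node $v$, put $f=\vartheta(F_v(x)-F_v(0))/z_v$. The main contact has signal $f/2$. The contact in the non-home block of an edge $e$ has signal $\varphi_e=(\vartheta F_{v,e}-f)/4$, and its partner in the home block has signal $f/2-\varphi_e$.

*Other loads.* For an output node $v$, the load on the tail of its home block is $W\vartheta x_v$. All remaining loads are zero, including those at the terminals.

Let $L^v_j$ be the coefficient of $x_v$ in $L_j$. It vanishes outside the window of $v$. It is constant on each cell $J$ other than a site of $v$, and we denote this constant by $L^v(J)$. For a site of $v$, let $L^v(J)$ be the value on the block of the other node.

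**Step 1: bundles.** Let $H_{v,j}$ be the sum of $\delta_{e,j}$ over the links and active hoppers of $v$. We process the bundles on each side of the main contact from the outside inwards. For a terminal $t$, let $t'$ be its neighbor towards the main contact, and let $J$ be the cell of $t'$. We arrange that
$$H_{v,t}=H^0_{v,t},\qquad H_{v,t'}=H^0_{v,t'}+L^v(J).$$
Bundles processed later do not reach these two centers. Given the equations for the previous terminal, the required corrections come only from noise and loads, so they are much smaller than $\rho_3$.

One bank of ordinary pairs corrects the value at $t'$, by Lemma 4. For each special pair, a private bank of ordinary pairs cancels its effect at $t'$. This yields $M$ combined choices without effect at $t'$, and we use them as a bank to correct the value at $t$.

To see that they form a bank, round the estimated inner values to a grid $2^\gamma$ times coarser than their error before using them. Except with probability $O(M^2/N)$, the results are the roundings of the true values. The selected pairs then do not depend on the displacements of the beads. So the effect of a combined choice at $t$ is $\pm\rho_3\xi$ plus a negligible term that is independent of these displacements.

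No hopper of $v$ ends inside a cell that is not a contact cell of $v$. Hence $H_v=L^v(J)$ on the whole of each such cell, and $H_{v,j}=L^v_j$ at all centers outside the blocks of $v$.

**Step 2: centers of blocks.** On a block of $v$ with folder $e$, define $c_j^*$ by
$$\delta_{e,j}(c_j^*)+H_{v,j}=L_j^v.\tag{7}$$
This is possible because $\nu_{e,j}\ne0$. The solution depends on the sides, which we choose next. Outside the blocks, put $c_j^*=c_j^0$ for now.

Let $\Delta_j=c_j^*-c_j^0$. At marks and sites, $\Delta_j$ does not depend on the sides and is at most $\mathrm{poly}(\Lambda)\rho_3$ in absolute value. The program represents $c^0_j$ by the position $\theta_j+c^0_j-\bar c_j-\frac12$. This differs from $c^0_j$ only by noise, and we do not distinguish the two.

**Step 3: sum trimmers.** We require the $\Delta_j$ to sum to zero on every cell other than a site. For tails this is achieved in Step 5. For each link, we also require a zero sum over its inner centers in the cell of its non-home end.

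By (1), the gain at $C^*$ of a link or active hopper now depends on only one undetermined quantity. This is the sum of the $\Delta_j$ over its inner centers in the cell of its foot or home end, and its coefficient is about $\pm2\omega$. We choose this sum so that the gain is $\vartheta F_v(0)/z_v$. The required value is $O(\rho_2/\omega)$.

In each contact cell we have now prescribed the total and one partial sum per mark. This prescribes a sum of size $O(\rho_2/\omega)$ for each gap. With default sides, the sum over a gap is at most $\mathrm{poly}(\Lambda)\rho_3$. The difference is far below the range $2\omega/(\nu+1)$ of a sum trimmer. Since $H_v$ and $L^v$ are constant on the gap, (3) applies, and Lemma 4 provides the choices.

An inactive hopper has gain $\pm(1+o(1))\rho_2$. So an inactive spare stays in state $1$ and an inactive default stays in state $0$. In particular, $\pi(x)$ is consistent.

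**Step 4: gain trimmers.** On a tail, (7) reads $\delta_{e,j}(c^*_j)=0$, so (4) applies. With default gain trimmers, the gain of the folder at $C^*+u(0)$ is at most $\mathrm{poly}(\Lambda)\omega$ in absolute value. Indeed, it is zero in the blueprint. For $y=0$ and no noise, it is affected neither by the $\xi$ of a default gain trimmer nor, by (4), by the choice of a sum trimmer. All remaining deviations, including those of $y$ from zero, are $O(k\omega)$.

This gain is far below the range of a gain trimmer. By Lemma 4 we can make it $\vartheta F_v(0)/z_v$.

**Step 5: free centers and tuners.** For each output node, put one free center $o$ of its home tail at $c_o^*=\theta_o-\vartheta/2$. In each tail, use another free center to make the sum of the $\Delta_j$ zero. This does not affect any folder.

Finally, use Lemma 11 to find a setting for which (5) holds at $x=0$. By Steps 1 and 2, switching all members of $v$ adds $L_j^v$ to $\sum_{p\in S_j}(p-c_j^*)$, for every $j$. These effects are additive, so (5) holds for all $x$.

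**The gains.** Let $v$ have level $i$. At $x=0$ its members have the desired gain. We compute the change from $0$ to $x$ by (1), up to errors of size $\vartheta K^iN^{O(1)}/\Lambda$.

A hopper has the same $\delta$ at all three centers of a site, so by (6) the sites do not affect it. Its other inner centers lie in the window of $v$ and contribute at most $\omega\vartheta K^iN^{O(1)}$. An end at a terminal contributes nothing, and an end in a contact with signal $\varphi$ contributes $2\varphi$. By the choice of the signals, the total is $f$ for every active hopper and every link.

Next consider the two folders at a site. Let $\mu$ and $\mu'$ be their count changes at $a$ and $a''$. By (7), the left folder has $\delta=\eta(\alpha(1)-\alpha(0))$ at $a$ and $a'$, and the right folder has $\delta=-\eta(\beta(1)-\beta(0))$ at $a''$. Writing $\nu_j$ for the count change at $j$, the site contributes
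$$\eta^2\Big(2(\alpha(1)-\alpha(0))\alpha\beta-\beta^2\sum_{j\in\{a,a'\}}\frac{\nu_j}{n_j^2}\Big)\quad\text{and}\quad\eta^2\Big(2(\beta(1)-\beta(0))\alpha\beta-\mu'\alpha^2\beta^2\Big)$$
to their gains. Up to relative errors $O(1/\nu)$, we have
$$\alpha=\frac2W,\qquad\beta=\frac1W,\qquad\alpha(1)-\alpha(0)=-\frac{2\mu}{W^2},\qquad\beta(1)-\beta(0)=-\frac{\mu'}{W^2}.$$
Subtracting the values at $x=0$ therefore leaves
$$\frac{(8+4)\eta^2}{W^5}\,\mu(\mu x_v+\mu'x_{v'})\quad\text{and}\quad\frac{(4+8)\eta^2}{W^5}\,\mu'(\mu x_v+\mu'x_{v'}).$$
By the choice of $\eta$, the weights and the orientations, these are $\vartheta F_{v,e}(x)$ and $\vartheta F_{v',e}(x)$.

At contacts and tails, the terms that are quadratic in the loads are negligible. In a contact, (7) shows that the folder has $\delta\approx\mp1$ at each end of a link or active hopper, and $\delta=O(k\omega)$ elsewhere. It thus receives $-2\varphi$ per end. A non-home folder receives $\vartheta F_{v,e}-4\varphi_e=f$ in total.

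The contributions of the contacts cancel in the sum over all members of $v$, so this sum is $\sum_e\vartheta F_{v,e}=z_vf$. Hence the home folder receives $f$ as well.

Every member of $v$ thus has gain $\vartheta F_v(x)/z_v$, up to an error much smaller than $\vartheta K^i/z_v$. Since $|F_v(x)|\ge K^i$, all members take the state $x'_v$.

The sides are preserved, because a center that receives an option point is nearer to it than the alternative by about $\kappa$. The comparators of this machine stay in state $0$, except at the centers $o$. There, $c_o-\theta_o=\vartheta(x_v-\frac12+o(1))$. ∎

We are now ready to prove the main results.

*Proof of Theorem 1.* To run a tuned machine on an input, the program prepares the corresponding configuration $\pi(x)$, switches to the setting of Lemma 12, and drives the sensors of the two output centers. It waits for the sensor of "done" and reads the sensor of "yes" in the same slot.

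Once an output comparator has responded, the machine may behave arbitrarily. This can change the other comparator one iteration later at the earliest, which is too late to affect the reading. The trimmer choices and the setting are stored, so the machine can be reused without tuning it again.

The program implements the $\gamma_0$-oracle itself. For $i=1,\dots,I$, it uses the $\gamma_{i-1}$-oracle and Lemmas 11 and 12 to tune the $i$-th machine, which then serves as the $\gamma_i$-oracle. It uses the $\gamma_I$-oracle to tune the final machine, and runs it.

Each stage makes $N^{O(1)}$ oracle calls, and each call takes $N^{O(1)}$ slots. After padding with dummy operations, this is a program of size $N^{O(1)}$ in the sense of Section 4. Only its constants depend on the $\xi$.

The choice of parameters is not circular. The work zone has $M^{O(1)}$ centers, and all numbers handled have $b^{O(1)}$ bits. So the exponents in $P,k,\dots,1/\sigma_0=N^{O(1)}$ are absolute constants. They determine how large $D$ must be in Lemma 12, and $D$ determines $M$ and $N$ as polynomials in $b$.

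By a union bound over all banks and stages, the program succeeds with probability $1-M^{O(1)}/N\ge1-1/(2b)$. Until it ends, some gadget changes to a strictly cheaper path in every iteration, so DBA does not stop. The final machine alone takes at least $2^b$ iterations.

It remains to equalize the lengths and to treat the initializations. Let $m$ be twice the greatest length, and take polynomially bounded $Z\gg Y\gg B$. Extend each plain copy to length $m$ by prepending points of value $Z$. Extend every other sequence by prepending points of value $Z+Y$. Let $C_0$ be the extended, unperturbed plain copy.

Start from $C_0$ or from a perturbed plain copy. Inductively, the prepended centers stay in $[Z-1,Z+Y+1]$, and no optimal path matches a prepended point with an original center or conversely. The original centers therefore evolve exactly as analyzed above.

All but an $N^{O(1)}/W\le1/b$ fraction of the sequences are plain copies. Two plain copies have DTW distance at most $1$. A plain copy and any other sequence have distance between $mY^2/4$ and $3mY^2$. Hence the medoid is a plain copy.

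Map $[-Z,2Z]$ affinely to $[0,1]$. If $\sigma\le\sigma_0/(3Zb)$, the noise in the original scale is bounded by $\sigma_0$, except with probability $2nme^{-b^2/2}$. The total failure probability, over the $\xi$ and the noise, is at most $1/b$. By averaging, some fixed choice of the $\xi$ achieves this bound. ∎

*Proof of Theorem 2.* Let $b$ be a sufficiently large polynomial in the length of the word. Let the final machine simulate a Turing machine that decides the word in space $b$, so that $q=O(b)$. The program stores the answer in a variable, which keeps its value until DBA stops. At the private first center of the slider of this variable, the two answers give values that differ by at least $1/(2W')$, far more than the noise. This determines the index and the threshold.

The reduction samples the $\xi$, computes the instance to $b$ binary digits, and takes $\sigma=b^{-c}$. The rounding changes the distribution of the perturbed instance by at most $nm2^{-b}/\sigma$ in total variation. ∎

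## 6 Conclusions

For univariate series, no bound polynomial in $n$, $m$, $k$ and $1/\sigma$ holds for the smoothed number of iterations of DBA, even from the medoid or a random input sequence. The polynomial bound for $k$-means thus has no analogue for DBA in this setting. In our instances, many sequences change their alignments in the same iteration, and their individually large effects on the means cancel almost exactly.

The instances are artificial, and the constant $c$ in Theorem 1 is large. The long runs also rely on exact convergence, since an inverse-polynomial stopping tolerance gives a polynomial bound directly. We have not treated constant $\sigma$, noise in dimension $d\ge2$, or the initialization by random warping paths used in the experiments of [2]. It would be interesting to know whether one of these changes permits a polynomial bound for initializations that do not depend on the noise.

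## References

[1] D. Arthur, B. Manthey and H. Röglin. Smoothed analysis of the $k$-means method. *Journal of the ACM* 58(5), 2011.

[2] F. Brüning, A. Driemel, A. Ergür and H. Röglin. On the number of iterations of the DBA algorithm. arXiv:2401.05841, 2024.

[3] E. Goles and J. Olivos. The convergence of symmetric threshold automata. *Information and Control* 51(2), 1981.

[4] N. Karmarkar and R. M. Karp. The differencing method of set partitioning. Technical report, University of California, Berkeley, 1982.

[5] G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms* 12(1), 1998.

[6] L. Michel and A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594, 2023.

[7] P. Orponen. The computational power of discrete Hopfield nets with hidden units. *Neural Computation* 8(2), 1996.

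[8] F. Petitjean, A. Ketterlin and P. Gançarski. A global averaging method for dynamic time warping, with applications to clustering. *Pattern Recognition* 44(3), 2011.

[9] T. Roughgarden and J. R. Wang. The complexity of the $k$-means method. *European Symposium on Algorithms*, 2016.

[10] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51(3), 2004.

[11] A. Vattani. $k$-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry* 45(4), 2011.
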